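# OVERLAP AND EFFECTIVE DIMENSION IN OBSERVATIONAL STUDIES WITH DEPENDENT COVARIATES

Claude

*Autonomous unpublished manuscript*

Strict overlap is known to force the average imbalance in $p$ covariate means to be $O(p^{-1/2})$ when the covariance matrix has bounded operator norm. We replace this rate by $\sqrt D/p$, where $D\in[1,p]$ is an explicit function of the strong mixing coefficients of the covariate sequence. The new bound needs no additional assumption, and it has smaller order than $p^{-1/2}$ whenever the sequence is strongly mixing in both treatment groups. Under geometric mixing, for example, it is $\sqrt{\log p}/p$. It follows from an information bound: the total variation distances between the treated and control laws of consecutive blocks of $\lceil D\rceil$ covariates have a bounded sum. For every $p$ and every prescribed sequence of mixing bounds, we construct binary covariates that satisfy strict overlap and attain the rate $\sqrt D/p$.

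## 1. Introduction

Adjusting for many covariates can make unconfoundedness more credible, but it also makes overlap more demanding. D'Amour, Ding, Feller and Sekhon [4] quantified this cost. Viewing the covariates as a stochastic process, they showed that strict overlap bounds the KL divergence between the treated and control laws, and bounds from below the error of any test between them. For sub-exponential covariates with bounded parameters, they deduced that the average imbalance in means is $O(p^{-1/2})$.

The published version, written with Lei [5], uses Rukhin's divergence inequalities [9] to remove the tail assumption. It gives

$$\frac1p\sum_{k=1}^p\big|\mu_1^{(k)}-\mu_0^{(k)}\big|\;\lesssim\;\min_{t=0,1}\|\Sigma_t\|_{op}^{1/2}\,p^{-1/2},\tag{1}$$

where $\mu_t$ and $\Sigma_t$ are the mean and covariance in group $t$. This is the closest earlier result. Related work studies overlap for Gaussian processes [6] and covariate representations that improve overlap [3].

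Covariance information alone cannot improve the order of (1). A natural extremal example, however, has a feature that many covariate sequences lack.

**Example 1 (Majority Vote).** Let $p$ be odd, and let the control covariates be independent fair signs. Let the treated law have density $1+\frac12\operatorname{sign}(\sum_k x_k)$ relative to the control law. Strict overlap holds, both covariance matrices have norm at most one, and the average imbalance has order $p^{-1/2}$. Among treated units, the dependence between the first and last thirds of the sequence does not vanish as $p$ grows.

When covariates are recorded over time or along a chromosome, one often expects distant stretches to be nearly independent within each group. We determine, up to constants, how much imbalance strict overlap permits at every level of such dependence. The answer is $\sqrt D/p$, for an effective dimension $D$ defined in (3).

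The reason for the gain is that strict overlap constrains rare covariate patterns as well as typical ones. If many stretches of the sequence are nearly independent, some units have covariates that favor treatment in all of them at once. For these units the small discrepancies add linearly, whereas the KL divergence adds their squares.

Section 2 defines the effective dimension. Section 3 gives the information bound and applies it to means. Section 4 shows that the resulting rate is attained, and Section 5 discusses its scope. The two longer proofs are in the appendices.

## 2. Framework and Preliminaries

### 2.1. Notation and Setup

Let $T$ be a binary treatment with $\pi=P(T=1)$, and let $X_{1:p}=(X^{(1)},\dots,X^{(p)})$ be the covariates. Write $P_t$ for their law given $T=t$, $\mathrm E_t$ for the corresponding expectation, and $e(X_{1:p})=P(T=1\mid X_{1:p})$. Statements involving $\mu_t$ and $\Sigma_t$ assume finite second moments.

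**Assumption 1 (Strict Overlap).** For some $\eta\in(0,1/2)$, we have $\eta\le e(X_{1:p})\le1-\eta$ almost surely.

By Bayes' rule, this is equivalent to

$$b_{\min}:=\frac{1-\pi}{\pi}\frac{\eta}{1-\eta}\;\le\;\frac{dP_1}{dP_0}\;\le\;\frac{1-\pi}{\pi}\frac{1-\eta}{\eta}=:b_{\max}.\tag{2}$$

Put $L=\log(b_{\max}/b_{\min})=2\log\{(1-\eta)/\eta\}$. Since $b_{\min}\le1\le b_{\max}$, each of $P_0,P_1$ is at most $e^L$ times the other.

### 2.2. Analytical Framework

We measure dependence by Rosenblatt's strong mixing coefficients [8]. Stationarity is not assumed.

**Definition 1 (Mixing Profile).** A *profile* is a non-increasing function $a:\{1,\dots,p-1\}\to[0,1]$. A law $Q$ has profile $a$ if
$$|Q(A\cap B)-Q(A)Q(B)|\le a(g)$$
for all $1\le k<k+g\le p$, $A\in\sigma(X_{1:k})$ and $B\in\sigma(X_{k+g:p})$. We set $a(g)=0$ for $g\ge p$.

Any two laws share the profile $a\equiv1$, so this definition excludes no distributions.

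**Definition 2 (Effective Dimension).** With $w(g)=\infty$ when $a(g)=0$, let

$$w(g)=\max\Big\{1,\ \log\frac{g}{p\,a(g)}\Big\},\qquad D=1+\sum_{g=1}^{p-1}\frac1{w(g)}.\tag{3}$$

Then $w$ is non-decreasing, $1\le D\le p$, and

$$a(g)\ge\frac gp\,e^{-w(g)},\quad\text{with equality if }w(g)>1.\tag{4}$$

## 3. Strict Overlap Upper Bounds Blockwise Total Variation

Throughout this section, Assumption 1 holds and $P_0,P_1$ both have profile $a$. Put $\ell=\lceil D\rceil$. Divide $\{1,\dots,p\}$ into consecutive blocks $I_1,I_2,\dots$ of length $\ell$, the last of which may be shorter.

### 3.1. Information Bound: Sums over Blocks

**Theorem 1.** Let $0<q\le1$. For each $i$, let $A_i\in\sigma(X_{I_i})$ have probability at most $q$ under both laws. Then

$$\sum_i|P_1(A_i)-P_0(A_i)|\le72(L+2)\,q\log(e/q).\tag{5}$$

In particular,
$$\sum_i\mathrm{TV}\big(P_0(X_{I_i}),P_1(X_{I_i})\big)\le72(L+2).$$

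**Remark 1.** Even for independent blocks, the KL bound of [4] combined with Pinsker's inequality controls only the sum of the *squared* distances. Under exact independence, a bound on the unsquared sum is elementary, because the ranges of the log likelihood ratios add. Theorem 1 identifies the block length at which this additivity survives dependence.

The proof is in Appendix A. It uses the Cantor-set blocking method of Merlevède, Peligrad and Rio [7], with gaps adapted to the profile. Approximate factorization of exponential moments under strong mixing also underlies the work of Bryc and Dembo [1].

### 3.2. Application: Bound on Mean Imbalance

The factor $q\log(e/q)$ in (5) allows us to pass from events to means using only second moments. Put
$$C_\eta=576(L+2)e^{L/2}.$$

**Theorem 2 (Blockwise Mean Distance Bound).** Fix $t\in\{0,1\}$. If each $\phi_i$ is a function of $X_{I_i}$ with variance at most one under $P_t$, then

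$$\sum_i|\mathrm E_1\phi_i-\mathrm E_0\phi_i|\le C_\eta.\tag{6}$$

*Proof.* Center each $\phi_i$ under $P_t$. Its second moment is then at most $e^L$ under both laws. Hence the events $\{\phi_i>y\}$ and $\{\phi_i<-y\}$ have probability at most $q(y)=\min\{1,e^L/y^2\}$ under both laws. Apply (5) to each family of events and integrate over $y>0$. The left side of (6) is at most
$$144(L+2)\int_0^\infty q(y)\log\frac e{q(y)}\,dy=144(L+2)\cdot4e^{L/2}.\qquad\square$$

Taking linear $\phi_i$ shows that the Mahalanobis distances between the treated and control block means sum to at most $C_\eta$. It also gives the following improvement of (1).

**Corollary 1.**

$$\frac1p\sum_{k=1}^p\big|\mu_1^{(k)}-\mu_0^{(k)}\big|\le C_\eta\min_{t=0,1}\|\Sigma_t\|_{op}^{1/2}\,\frac{\sqrt{\lceil D\rceil}}{p}.\tag{7}$$

*Proof.* The function $\sum_{k\in I_i}\operatorname{sign}(\mu_1^{(k)}-\mu_0^{(k)})X^{(k)}$ has variance at most $\ell\|\Sigma_t\|_{op}$ under $P_t$. Rescale and apply (6). $\square$

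Since $D\le p$, the bound (7) always recovers the order of (1). Now suppose $a(g)$ is a fixed sequence tending to zero. For each $c>0$, we have $w(g)\to\infty$ uniformly over $g\ge cp$, so $D=o(p)$. Strong mixing at any rate therefore improves the order of (1).

**Example 2 (Finite Range Case).** If the covariates are $m$-dependent in both groups, then $D\le m+1$. For moving averages of fixed order with independent innovations and bounded variances, (7) is $O(1/p)$. This includes the MA(1) example of [4].

**Example 3 (Polynomial Case).** Let $a(g)=g^{-\tau}$ with $\tau>0$. For $g<p$ we have $w(g)\le\max\{1,\tau\log p\}$. Also $w(g)\ge\frac\tau2\log p$ once $g\ge p^{(2+\tau)/(2+2\tau)}$. Thus $D\asymp p/\log p$.

**Example 4 (Exponential Case).** Let $a(g)=\exp(-cg^\tau)$ with $c,\tau>0$. For large $p$ and $g<p$, we have $w(g)=1$ when $cg^\tau\le\frac12\log p$, and $w(g)\asymp g^\tau$ when $cg^\tau\ge2\log p$. Thus
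$$D\asymp(\log p)^{1/\tau}+\sum_{(\log p)^{1/\tau}<g<p}g^{-\tau}.$$

The table collects the rates for bounded operator norm. In every row, (1) gives only $p^{-1/2}$.

| Profile $a(g)$ | Order of $D$ | Order of (7) |
|---|---|---|
| $1$ | $p$ | $p^{-1/2}$ |
| $g^{-\tau}$ | $p/\log p$ | $(p\log p)^{-1/2}$ |
| $\exp(-cg^\tau)$, $\tau<1$ | $p^{1-\tau}$ | $p^{-(1+\tau)/2}$ |
| $\exp(-cg)$ | $\log p$ | $\sqrt{\log p}/p$ |
| $\exp(-cg^\tau)$, $\tau>1$ | $(\log p)^{1/\tau}$ | $(\log p)^{1/(2\tau)}/p$ |
| $1\{g\le m\}$, $m<p$ | $m+1$ | $\sqrt{m+1}/p$ |

### 3.3. Latent Variable Models

Latent class mixtures are the exception to the mean bounds noted in [4], because the class induces dependence at all distances. Since $C_\eta$ does not involve $\pi$, Corollary 1 can be applied conditionally.

Suppose strict overlap holds for $(Z,X_{1:p})$. Suppose also that, given $(Z,T)$, the covariates have profile $a$ and covariance norm at most $\sigma^2$. Put $m_0(Z)=\mathrm E[X_{1:p}\mid Z,T=0]$. Applying (7) given $Z$ and averaging over treated units yields
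$$\frac1p\big\|\mu_1-\mathrm E[m_0(Z)\mid T=1]\big\|_1\le C_\eta\,\sigma\,\frac{\sqrt{\lceil D\rceil}}p.$$
The rates in the table therefore bound the imbalance that remains after balancing $Z$.

## 4. Effective Dimension Lower Bounds Worst-Case Imbalance

The next result requires no regularity of the profile.

**Theorem 3 (Attainability).** Let $p\ge1$, let $a$ be any profile, and let $0<\varepsilon\le1/5$. Let $P_0$ be uniform on $\{-1,1\}^p$. There is a law $P_1$ on $\{-1,1\}^p$ with profile $a$ such that
$$\Big|\log\frac{dP_1}{dP_0}\Big|\le3\varepsilon,\qquad\sum_{k=1}^p\big(\mu_1^{(k)}-\mu_0^{(k)}\big)\ge\frac{\varepsilon\sqrt D}{300}.$$

**Corollary 2 (Exact Order).** Fix $\eta<\pi<1-\eta$. Consider all pairs $P_0,P_1$ that satisfy (2), have profile $a$, and have $\min_t\|\Sigma_t\|_{op}\le1$. Over this class,
$$\sup\ \frac1p\sum_{k=1}^p\big|\mu_1^{(k)}-\mu_0^{(k)}\big|\;\asymp\;\frac{\sqrt D}p.$$
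The constants depend only on $(\eta,\pi)$, and not on $p$ or $a$.

*Proof.* The upper bound is (7). For the lower bound, apply Theorem 3 with $\varepsilon$ so small that $b_{\min}\le e^{-3\varepsilon}$ and $e^{3\varepsilon}\le b_{\max}$. The uniform law has every profile and has identity covariance. $\square$

**Remark 2.** In Theorem 3 we have $P_1\le2P_0$, so both laws are multivariate sub-Gaussian with an absolute constant. The tail assumption of [4] therefore cannot improve the rate. The block length is also optimal in order: if (6) held for blocks of length $\ell'$ with constant $C'$, Theorem 3 would give $C'\sqrt{\ell'}\ge\varepsilon\sqrt D/300$.

The proof of Theorem 3 is in Appendix B. It starts from independent biased signs and alters their law on rare events until the likelihood ratio is bounded. Bun, Nelson and Stemmer [2] use a single truncation of this kind for randomized response. Here the alteration is spread over many scales. Each correction is designed to vanish when a long enough stretch of covariates is averaged out, like the top-order term of a Hoeffding decomposition. This keeps it from creating dependence across long gaps.

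## 5. Discussion and Future Work

Weak dependence makes strict overlap a stronger assumption than (1) suggests. Under geometric mixing with bounded covariates, an average imbalance of $p^{-0.9}$ rules out every fixed $\eta$ as $p$ grows, although it lies well within (1).

The improvement is in order of magnitude. We have not optimized the constants, and for moderate $p$ the bound of [5] can be numerically smaller. The extremal pair in Theorem 3 depends on $p$, and narrower models, such as Markov chains, may obey smaller bounds than their profile indicates.

The upper bounds hold for every ordering of the covariates, so one may choose the ordering that minimizes $D$. Finding the exact analogue for spatial covariates, and the best joint dependence on $\eta$ and $a$, are natural next questions.

## APPENDIX A: PROOF OF THE INFORMATION BOUND

*Proof of Theorem 1.* Put
$$u=\log(e/q)\ge1,\qquad F_i=1+q^{-1}1_{A_i},\qquad\lambda_i=\log\frac{\mathrm E_1F_i}{\mathrm E_0F_i}.$$
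Then $1\le F_i\le e^u$. Both expectations of $F_i$ lie in $[1,2]$, so

$$|P_1(A_i)-P_0(A_i)|\le2q|\lambda_i|.\tag{8}$$

Let $\nu=\lceil16u\rceil$ and $h=\nu\ell\ge16uD$. Sort the blocks into residue classes modulo $\nu+1$. There are at most $18u$ classes. By (8), it suffices to prove that $\sum|\lambda_i|\le2(L+2)$ within each class.

Fix a class and renumber its blocks $0,\dots,N-1$. Coordinates in blocks $i<i'$ are at distance at least $(i'-i)h$. In particular, $(N-1)h\le p$.

*Step 1: choice of gaps.* For $j\ge0$, let $k_j$ be the number of integers $k\ge1$ with $w(kh)<2^{j+2}u$. Interchanging sums and using the monotonicity of $w$ gives

$$\sum_{j\ge0}\frac{k_j}{2^j}\le\sum_{k\ge1}\frac{8u}{w(kh)}\le\frac{8uD}h\le\frac12.\tag{9}$$

Hence $k_j+1\le2^j$. The gap $g_j=(k_j+1)h$ satisfies $w(g_j)\ge2^{j+2}u>1$. By (4), and because $a$ vanishes from $p$ onward,

$$a(g_j)\le\min\{1,2^jh/p\}\,e^{-2^{j+2}u}.\tag{10}$$

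*Step 2: deletion of blocks.* Choose $J$ with $2^J\ge N$, and let $U$ be uniform on $\{0,\dots,2^J-1\}$. Give block $i$ the position $i+U\in[0,2^{J+1})$. Delete the block if, for some $j\le J$, its position modulo $2^j$ is less than $k_j$.

By (9), each block is deleted with probability at most $1/2$. We may therefore fix a value of $U$ for which the retained blocks carry at least half of $\sum|\lambda_i|$.

*Step 3: factorization.* We claim that, for any set $R$ of retained blocks and $t=0,1$,

$$\Big|\log\mathrm E_t\prod_{i\in R}F_i-\sum_{i\in R}\log\mathrm E_tF_i\Big|\le\frac12.\tag{11}$$

Bisect $[0,2^{J+1})$ repeatedly. When an interval of length $2^{j+1}$ is bisected, let $F$ and $G$ be the products of the $F_i$, $i\in R$, in its two halves. If either product is empty, then $\mathrm E_tFG=\mathrm E_tF\,\mathrm E_tG$.

Otherwise, the first $k_j$ positions of the right half contain no retained block, so $F$ and $G$ are separated by a gap of at least $g_j$. Both take values in $[1,e^{2^ju}]$. Integrating the mixing inequality over the events $\{F>x\}$ and $\{G>y\}$ gives $|\operatorname{cov}_t(F,G)|\le a(g_j)e^{2^{j+1}u}$. By (10),
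$$\Big|\frac{\mathrm E_tFG}{\mathrm E_tF\,\mathrm E_tG}-1\Big|\le\min\{1,2^jh/p\}\,e^{-2^{j+1}}.$$

The midpoints of the intervals at this level are $2^{j+1}$ apart. So at most $1+p/(2^{j+1}h)$ of these intervals have blocks in both halves. Since $|\log(1+x)|\le2|x|$ for $|x|\le1/2$, the left side of (11) is at most $3\sum_{j\ge0}e^{-2^{j+1}}<1/2$.

*Step 4: strict overlap.* By (2), the ratio $\mathrm E_1\prod_RF_i/\mathrm E_0\prod_RF_i$ lies in $[b_{\min},b_{\max}]$. Thus (11) gives
$$\log b_{\min}-1\le\sum_{i\in R}\lambda_i\le\log b_{\max}+1.$$
Apply this to the retained blocks with $\lambda_i>0$, and then to those with $\lambda_i<0$. The retained blocks satisfy $\sum|\lambda_i|\le L+2$, so the whole class satisfies $\sum|\lambda_i|\le2(L+2)$. $\square$

## APPENDIX B: PROOF OF ATTAINABILITY

In this appendix, probabilities, densities and norms refer to the uniform law unless stated otherwise. Let $n$ be the largest power of two not exceeding $p$. Coordinates after $n$ remain independent fair signs. An *interval* means a dyadic subinterval of $\{1,\dots,n\}$. We repeatedly use

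$$e^{-16y}\le10^{-6}y^{-2}\qquad(y\ge1).\tag{12}$$

Put $H=512$ and $\rho_s=(15/16)^s$. If $D<128H$, let $S=0$. Otherwise let $S$ be the largest integer with $\rho_S^2\ge128H/D$. Define
$$\rho=\rho_S,\qquad\gamma_s=\frac\rho{\rho_s},\qquad H_s=\frac H{\rho\rho_s},\qquad\delta=\frac\varepsilon{\rho n}.$$
In both cases,

$$\frac1n\le\rho^2\le\frac{146H}D,\qquad\sum_{s<S}\gamma_s\le15,\qquad\delta\le\varepsilon.\tag{13}$$

We start from the density proportional to $\exp(\delta\sum_{k\le n}x_k)$. In stages $s=0,\dots,S-1$, we replace the sum in the exponent by a score bounded by $\rho n$. If $S=0$, no stages are needed.

### B.1. The Scales

For $g$ a power of two, let $m_s(g)$ be the least power of two that is at least $H_sw(2g)$, with $m_s(g)=\infty$ if $w(2g)=\infty$. Let $M_0$ be the least power of two that is at least $H_0$.

Stage $s$ consists of *steps* $g=M_s,2M_s,4M_s,\dots$. Each step has a length $m=m_s(g)$ and a weight $\theta=g/m$. The stage ends at the first value $g=g_s$ at which its total weight reaches one. We then set $M_{s+1}=m_s(g_s)$.

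**Lemma 1.** Each stage $s<S$ ends, has total weight in $[1,2]$, and satisfies $M_{s+1}\le\gamma_sn$. The lengths $m$ are non-decreasing over all steps. At each step of stage $s$, we have $M_s\le g\le m\le M_{s+1}$ and

$$\rho_s^2M_s\ge\frac{256}{\gamma_s},\qquad\rho_s^2m\ge\frac{512\,w(2g)}{\gamma_s},\qquad\theta\ge\frac1{4w(2g)}.\tag{14}$$

*Proof.* Assume $S\ge1$. Let $W(M)=\sum_{g<M}g/w(2g)$, where $g$ ranges over powers of two. Grouping the terms of (3) dyadically gives $D\le2+2W(\infty)$. Since $D\ge128H_S$,
$$W(n)=W(\infty)\ge62H_S.$$

We show by induction that
$$W(M_s)\le60H_s,\qquad H_s/2\le M_s\le m_s(M_s).$$
These hold for $s=0$, since $W(M_0)\le M_0\le2H_0$ and $w\ge1$. Assume they hold for some $s<S$.

Every step satisfies $g/w(2g)\le2H_s\theta$. If the stage never ended, we would have $W(\infty)\le62H_s<62H_S$, a contradiction. So it ends, $w(2g_s)$ is finite, and $W(g_s)\le62H_s$.

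The first weight is at most one. Every weight before the last is a power of two smaller than one, and the next weight is at most twice as large. So all weights are at most one, and their total lies in $[1,2]$. It follows that $M_{s+1}\ge g_s$, and hence $m_{s+1}(M_{s+1})\ge m_s(g_s)=M_{s+1}$. Also $M_{s+1}\ge H_s\ge H_{s+1}/2$, and
$$W(M_{s+1})\le W(g_s)+\frac{M_{s+1}}{w(2g_s)}\le64H_s=60H_{s+1}.$$
This completes the induction.

Finally, $n/w(2g_s)\ge W(n)-W(g_s)\ge2H_S$. Therefore
$$M_{s+1}\le2H_sw(2g_s)\le nH_s/H_S=\gamma_sn.$$
The inequalities (14) follow from $g\ge M_s\ge H_s/2$ and $H_sw(2g)\le m\le2H_sw(2g)$. $\square$

Each step will make two *corrections*, one for each sign. By (13) and Lemma 1,

$$\sum_{\text{corrections}}\gamma_s\theta\le60.\tag{15}$$

### B.2. The Scores

We maintain a partition of $\{1,\dots,n\}$ into intervals $B$ of equal length. Each has a score $f_B$ that depends only on $x_B$. Initially the intervals are singletons, with scores $x_k$. When intervals are merged, their scores are added. Before stage $0$, we merge to length $M_0$.

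Let $y_I$ be the score of an interval $I$ of length $M_s$ at the start of stage $s$. Put $R=\rho_sM_s/2$ and $y_I^\pm=\max\{\pm y_I-R,0\}$. For an interval $J$ of length at least $M_s$, put
$$F_J^\pm=\sum_{I\subset J}y_I^\pm.$$
Call $J$ *$\pm$-heavy* if $F_J^\pm>\rho_s|J|/4$. These quantities stay fixed throughout the stage.

At a step $(g,m)$, merge to intervals $B$ of length $m$. Call $B$ *$\pm$-full* if all its subintervals of length $g$ are $\pm$-heavy. Let $c=\rho_sg/16$ be the *charge*. The first correction subtracts $c$ from the score of each $+$-full interval. The second adds $c$ to the score of each $-$-full interval.

**Lemma 2.** For every $x$, we have $|f_B|\le\rho_s|B|$ throughout stage $s$, and $|f_B|\le\rho_{s+1}|B|$ at its end. Moreover,

$$\pm f_B\le\sum_{I\subset B}\max\{\pm y_I,-R\}.\tag{16}$$

*Proof.* By induction on $s$, we may assume $|y_I|\le2R$, so that $0\le F_J^\pm\le\rho_s|J|/2$. Let $C_B^\pm$ be the total charge of each sign made inside $B$ so far in this stage. Let $\bar y_I$ be $y_I$ clipped to $[-R,R]$. Then

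$$f_B=\sum_{I\subset B}\bar y_I+(F_B^+-C_B^+)-(F_B^--C_B^-).\tag{17}$$

At a step of weight $\theta$, a full interval $B'$ has $F_{B'}^\pm>\rho_sm/4$, so its charge is at most $\theta F_{B'}^\pm/4$. Summing over intervals and steps gives $0\le C_B^\pm\le F_B^\pm$. Together with (17), this proves the first bound and (16).

Now let $|B|=M_{s+1}$ at the end of the stage. Fix a sign and omit it from the notation. Consider the maximal non-heavy subintervals $J$ of $B$ of length at least $M_s$. They are disjoint. If their total length is $\Lambda$, then
$$F_B\le\rho_s|B|/2-\rho_s\Lambda/4.$$

If every interval were full at every step, the total charge would be at least $\rho_s|B|/16$, because the weights sum to at least one. An interval that is not full at step $(g,m)$ meets one of the maximal intervals $J$ with $|J|\ge g$. Each such $J$ meets at most $1+|J|/m$ intervals of length $m$. The values of $g$ within a stage are distinct powers of two, and the weights sum to at most two. The missing charge is therefore at most
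$$\sum_J\ \sum_{\text{steps}:\,g\le|J|}\frac{\rho_sg}{16}\Big(1+\frac{|J|}m\Big)\le\sum_J\frac{\rho_s}{16}\big(2|J|+2|J|\big)=\frac{\rho_s\Lambda}4.$$
Hence $0\le F_B-C_B\le7\rho_s|B|/16$ for each sign. By (17), $|f_B|\le15\rho_s|B|/16$. $\square$

**Lemma 3.** At a step $(g,m)$ of stage $s$, let $\kappa$ be the probability that an interval of length $g$ is heavy for a given sign. Then $2\kappa\le\exp(-\rho_s^2g/16)$.

*Proof.* The $y_I$ are independent and identically distributed. We show by induction on $s$ that, for all $\lambda\ge0$,

$$\mathrm E_0e^{\pm\lambda y_I}\le\exp\{M_s(\lambda^2/2+d_s)\},\qquad d_s:=\frac{\rho^2}{240}\sum_{i<s}\gamma_i\le\frac{\rho^2}{16}.\tag{18}$$

For $s=0$, this follows from $\cosh\lambda\le e^{\lambda^2/2}$. Given (18), the choice $\lambda=\rho_s/2$ yields

$$\mathrm E_0e^{(\rho_s/2)(\pm y_I-R)}\le\zeta:=e^{-\rho_s^2M_s/16}\le10^{-6}\gamma_s^2,\tag{19}$$

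where the last inequality uses (12) and (14). Thus $P_0(\pm y_I>R)\le\zeta$, and for all $\lambda\ge0$,
$$\mathrm E_0e^{\lambda\max\{\pm y_I,-R\}}\le\mathrm E_0e^{\pm\lambda y_I}+\zeta\le\exp\{M_s(\lambda^2/2+d_s)+\zeta\}.$$
Since $1/M_s\le\rho\rho_s$, we have $\zeta/M_s\le\rho^2\gamma_s/240$. Now (16) and independence give (18) for $s+1$.

By (19), $\mathrm E_0e^{\rho_sy_I^\pm/2}\le2$. Markov's inequality gives $\kappa\le2^{g/M_s}e^{-\rho_s^2g/8}$. The claim follows because $g\ge M_s$ and $\rho_s^2M_s\ge256$. $\square$

### B.3. The Densities

*Proof of Theorem 3.* Give each interval $B$ of the current partition a probability density $r_B(x_B)$, and let the current law be their product. Initially $r_{\{k\}}=e^{\delta x_k}/\cosh\delta$. Merging multiplies densities and leaves the law unchanged. We maintain the representation

$$\log r_B=\delta f_B-|B|\log\cosh\delta+\xi_B,\qquad|\xi_B|\le\frac{\varepsilon|B|}{60n}\sum_{\text{corrections so far}}\gamma_s\theta.\tag{20}$$

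Lemmas 1 and 2 give $\delta|f_B|\le\delta\rho_sM_{s+1}\le\varepsilon$. By (13), $n\log\cosh\delta\le n\delta^2/2\le\varepsilon$. By (15), $|\xi_B|\le\varepsilon|B|/n$. So (20) implies $|\log r_B|\le3\varepsilon$, and in particular $1/2\le r_B\le2$.

*Step 1: one correction.* Fix a step $(g,m)$, a sign $\pm$, and an interval $B$ of length $m$. Let $J_1,\dots,J_K$, with $K=m/g$, be its subintervals of length $g$. Let $A_j$ be the event that $J_j$ is $\pm$-heavy. These events are independent, and each has probability $\kappa\le1/2$. Put $A=\bigcap_jA_j$ and
$$v=r_B\,(1-e^{\mp\delta c})\,1_A,\qquad\text{so that}\qquad\|v\|_\infty\le4\delta c=\frac{\varepsilon g}{4\gamma_sn}.$$

Let $N(x)=\{j:x\notin A_j\}$. Let $\mathcal E_N$ denote averaging over the coordinates in $\bigcup_{j\in N}J_j$. Define
$$\psi(x)=\Big(\frac{-1}{1-\kappa}\Big)^{|N(x)|}(\mathcal E_{N(x)}v)(x).$$
This function has three properties.

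(a) On $A$, $\psi=v$. Off $A$, $|\psi|\le2\kappa\|v\|_\infty$. In particular, $\|\psi\|_\infty\le\|v\|_\infty$.

(b) $\|\psi\|_1\le(2\kappa)^K\|v\|_\infty\le e^{-\rho_s^2m/16}\|v\|_\infty$.

(c) Averaging $\psi$ over the coordinates of any one $J_j$ gives zero.

For (a) and (b), note that $v$ is supported on $A$. Hence $|\psi|\le\{\kappa/(1-\kappa)\}^{|N|}\|v\|_\infty$ on the event $\{N(x)=N\}$, which has probability $(1-\kappa)^{|N|}\kappa^{K-|N|}$. Sum over the $2^K$ sets $N$ and use Lemma 3.

For (c), fix the coordinates outside $J_j$, and let $N$ be the set of indices $i\ne j$ with $x\notin A_i$. The function $\mathcal E_Nv$ vanishes off $A_j$. So $A_j$ contributes $\{-1/(1-\kappa)\}^{|N|}\mathcal E_{N\cup\{j\}}v$ to the average. Its complement has probability $1-\kappa$ and contributes the negative of this amount.

The correction replaces $r_B$ by $r_B-\psi$, for every $B$ in the partition. By (c), the integral remains one. On $A$, the density is multiplied by $e^{\mp\delta c}$, which matches the change in score exactly. Off $A$, the score does not change. There, (a), Lemma 3, (12) and (14) give
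$$\frac{|\psi|}{r_B}\le\frac{\kappa\varepsilon g}{\gamma_sn}\le10^{-6}\gamma_s\theta\,\frac{\varepsilon m}n.$$
The new density is therefore positive, and (20) is preserved.

*Step 2: the likelihood ratio.* Let $P_1$ be the final law. The final scores satisfy $\sum_B|f_B|\le\rho n$, by Lemma 2 if $S\ge1$ and trivially if $S=0$. Summing (20) over $B$ gives $|\log(dP_1/dP_0)|\le3\varepsilon$.

*Step 3: the mixing profile.* Write $w=w(2g)$. By (b), (12), (14) and (4), and since $n\ge p/2$,

$$\|\psi\|_1\le\frac{\varepsilon g}{4\gamma_sn}\,e^{-w}e^{-16w/\gamma_s}\le10^{-6}\gamma_s\theta\,\frac{2g}p\,e^{-w}\le10^{-6}\gamma_s\theta\,a(2g).\tag{21}$$

Fix $k$ and a gap $G$. The coordinates after $n$ are independent of each other and of the rest, so we may ignore them and assume $k+G\le n$. Let $d$ be the $L^1$ distance from the current law of the pair $(X_{1:k},X_{k+G:n})$ to the nearest product of two probability laws.

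As long as no interval of the partition contains both $k$ and $k+G$, we have $d=0$. Once an interval $B$ contains both, every other interval lies wholly on one side of the gap and is independent of the rest. Then $d$ equals the corresponding distance computed within $B$, so only corrections to $r_B$ can change it. There are two cases.

- If $2g\le G$, the omitted coordinates $k+1,\dots,k+G-1$ contain some $J_j$. By (c), the correction leaves $d$ unchanged.
- If $2g>G$, then $a(2g)\le a(G)$. By (21), the correction increases $d$ by at most $10^{-6}\gamma_s\theta\,a(G)$.

By (15), the final value satisfies $d\le a(G)/3$. For events $E\in\sigma(X_{1:k})$ and $E'\in\sigma(X_{k+G:n})$, comparison with the nearest product law gives
$$|P_1(E\cap E')-P_1(E)P_1(E')|\le3d\le a(G).$$

*Step 4: the means.* Initially the coordinate means sum to $n\tanh\delta$. By Cauchy–Schwarz, (a) and (b), correcting one interval changes this sum by at most
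$$\sqrt m\,\big(\|\psi\|_\infty\|\psi\|_1\big)^{1/2}\le\sqrt m\,\frac{\delta\rho_sg}4\,e^{-\rho_s^2m/32}.$$
Write $\rho_s^2m=512y$, where $y\ge1/\gamma_s$ by (14). Summed over the $n/m$ intervals, one correction changes the sum by at most
$$\frac{n\delta\theta}4\sqrt{512y}\,e^{-16y}\le10^{-5}\,n\delta\,\gamma_s\theta.$$
By (15), all corrections together change it by less than $n\delta/1000$. Since $\delta\le1/5$, we have $\tanh\delta\ge0.985\,\delta$. Using $\mu_0=0$ and (13),
$$\sum_{k=1}^p\big(\mu_1^{(k)}-\mu_0^{(k)}\big)\ge0.98\,n\delta=\frac{0.98\,\varepsilon}\rho\ge\frac{0.98\,\varepsilon\sqrt D}{\sqrt{146\cdot512}}\ge\frac{\varepsilon\sqrt D}{300}.\qquad\square$$
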